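\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pa}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[Lyapunov spectrum of random polar maps]{Lyapunov spectrum of the polar map of a random holomorphic section over complex projective space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The critical points of a generic holomorphic section of $\mathcal O(N)\to\CP^m$ are the fixed points of its polar map, an antiholomorphic self-map of degree $N-1$. For a Gaussian section of fixed degree $N\ge7$, we find the asymptotics as $m\to\infty$ of every Lyapunov exponent of the measure of maximal entropy of this map. The $k$th smallest exponent converges in probability to an explicit constant, uniformly in $k$. It follows that the exponents obey a triangle law and that the measure has Hausdorff dimension of order $m/\log m$. For the Gaussian holomorphic endomorphism of fixed degree $N\ge7$, the corresponding limit is $\frac12\log N+\frac12(1+\frac12+\dots+\frac1k)$.
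\end{abstract}

\maketitle

\section{Introduction and main results}

Our aim is to compute, in high dimension, the Lyapunov exponents of a dynamical system attached to a Gaussian random holomorphic section $s$ of $\mathcal O(N)\to\CP^m$. The statistical study of the critical points of $s$ began with Douglas, Shiffman and Zelditch~\cite{DSZ}. Baugher~\cite{Ba} and Garcia~\cite{G} let the dimension grow. Garcia showed that for fixed $N$ the expected number of critical points is $(N-1)^{m+o(m)}$, and that their Morse indices are governed by a real Wishart ensemble. Both facts can be read dynamically. The critical points are the fixed points of the \emph{polar map}
\[
f:\CP^m\to\CP^m,\qquad f([Z])=\big[\,\overline{\partial s(Z)}\,\big],\qquad \partial s=(\partial s/\partial Z_0,\dots,\partial s/\partial Z_m),
\]
which is the power iteration of the symmetric tensor $s$. A critical point has index $2m-k$ when $f$ has $k$ expanding complex directions there, and the exponent $m\log(N-1)$ is the topological entropy of $f$. So \cite{G} describes the stability of the orbits of period one. We ask for the expansion rates along the orbits that carry the entropy.

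Individual Lyapunov exponents of endomorphisms of $\CP^m$ are hard to compute. There are potential theoretic formulas for their sum (Bedford and Jonsson~\cite{BJ}). Each exponent is at least half the logarithm of the degree (Briend and Duval~\cite{BD}), and the exponents are limits of average expansion rates of repelling cycles of large period (Berteloot, Dupont and Molino~\cite{BDM}). As far as we know, the whole spectrum has been found only for maps with special structure, such as Latt\`es maps and fibered products. For random neural networks, Clark~\cite{Cl} recently derived a high dimensional Lyapunov spectrum by a cavity calculation that assumes an exchange of limits.

The order of limits is the main difficulty here too. The section has only polynomially many coefficients, and time tends to infinity before $m$ does, so the derivatives along an orbit cannot be treated as independent. We show instead that at most points the derivative of $f^{-1}$, averaged over the inverse branches, contracts \emph{all} $k$-planes at nearly the same rate. This is proved by comparing a finite tree of preimages with a Markov chain, and pluripotential theory carries it over to the invariant measure. The rate is then a Wishart integral, as it is for products of independent Gaussian matrices (Newman~\cite{Ne}, Forrester~\cite{F}).

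Here is the setting. We view $s$ as a homogeneous polynomial of degree $N\ge3$ on $\C^{m+1}$, circularly symmetric Gaussian with
\[
\E\, s(Z)\overline{s(W)}=\langle Z,W\rangle^N .
\]
This is the ensemble of \cite{G}. Almost surely $\partial s$ vanishes only at the origin. Then $f\circ f$ is a holomorphic endomorphism of degree $(N-1)^2$, and its unique measure of maximal entropy $\mu$ is $f$-invariant. Let
\[
\chi_1\le\chi_2\le\dots\le\chi_m
\]
be the Lyapunov exponents of $(f,\mu)$, listed with complex multiplicity. They are random variables, being functions of $s$. For $k\ge1$ define $\lambda_k=\lambda_k(N)$ by
\begin{equation}\label{lambda}
2\lambda_k=\log(N-1)+\sum_{i=2}^{k+2}\frac1i-\frac1{2k+2}+\frac kN\int_0^\infty\frac{du}{(1+(N-1)u)(1+u)^{k+2}} .
\end{equation}
Our first result identifies the entire spectrum.

\begin{theorem}\label{main}
Fix $N\ge7$. As $m\to\infty$,
\[
\max_{1\le k\le m}|\chi_k-\lambda_k|\longrightarrow0\quad\text{in probability.}
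\]
\end{theorem}

We record two consequences. With $\gamma_{\rm E}$ denoting Euler's constant, \eqref{lambda} gives
\begin{equation}\label{largek}
2\lambda_k=\log(c_Nk)+o(1)\quad(k\to\infty),\qquad c_N=(N-1)e^{\gamma_{\rm E}-1+1/N}.
\end{equation}
Thus the bottom of the spectrum is discrete and stays above the Briend--Duval bound, while the bulk follows Newman's triangle law.

\begin{corollary}
Fix $N\ge7$ and $k$. With probability tending to one,
\[
\tfrac12\log(N-1)+\tfrac7{24}<\chi_1<\chi_2<\dots<\chi_k .
\]
The empirical distribution of the numbers $e^{2\chi_i}/m$, $1\le i\le m$, converges in probability to the uniform distribution on $[0,c_N]$.
\end{corollary}

\begin{proof}
Drop the integral in \eqref{lambda} to bound $\lambda_1$. The sequence $\lambda_k$ is strictly increasing by \eqref{lambda2} below. The last assertion follows from \eqref{largek}.
\end{proof}

\begin{corollary}
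Fix $N\ge7$ and $\epsilon>0$. With probability tending to one, the Hausdorff dimension of $\mu$ satisfies
\[
2\log(N-1)-\epsilon\le\frac{\log m}{m}\,\dim_H\mu\le2\log(N-1)+2+\epsilon .
\]
\end{corollary}

\begin{proof}
The bounds of Dinh and Dupont~\cite{DD} (see also \cite[Section 1.1]{Du}), applied to $f\circ f$, read
\[
m\log(N-1)\le\chi_m\dim_H\mu\le m\log(N-1)+2\sum_k(\chi_m-\chi_k).
\]
By Theorem~\ref{main} and \eqref{largek}, $2\chi_m\sim\log m$ and $2\sum_k(\chi_m-\chi_k)\sim m$ in probability.
\end{proof}

Formula \eqref{lambda} owes its shape to the symmetry of the Hessian of $s$. Our second result treats the map given by $m+1$ independent sections, where the answer is simpler.

\begin{theorem}\label{endo}
Fix $N\ge7$ and let $s_0,\dots,s_m$ be independent copies of $s$. The Lyapunov exponents $\chi_1\le\dots\le\chi_m$ of the measure of maximal entropy of $[s_0:\dots:s_m]$ satisfy, as $m\to\infty$,
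\[
\max_{1\le k\le m}\Big|\chi_k-\frac12\log N-\frac12\Big(1+\frac12+\dots+\frac1k\Big)\Big|\longrightarrow0\quad\text{in probability.}
\]
\end{theorem}

The hypothesis $N\ge7$ enters only through Proposition~\ref{tree}. We expect both theorems to hold for $3\le N\le6$ as well, but we do not prove this.

Section 2 collects deterministic facts about $f$ and $\mu$. Section 3 contains the random matrix computation that produces $\lambda_k$. Section 4 compares trees of preimages with a Markov chain. Theorem~\ref{main} is proved in Section 5 and Theorem~\ref{endo} in Section 6.

\section{The polar map and its equilibrium measure}

Put $d=N-1$. Constants $C,c>0$ depend only on $N$, and $m$ is large. We write $\|\cdot\|$ for the operator norm of a matrix and $\|\cdot\|_{\rm HS}$ for its Hilbert--Schmidt norm. Points of $\CP^m$ are represented by unit vectors, the tangent space at $z$ is $z^\perp$, and $P_z$ is the orthogonal projection onto it. The Fubini--Study form $\omega$ is normalized so that $\nu=\omega^m$ is a probability measure. We use the distance $\dist(x,y)=(1-|\langle x,y\rangle|^2)^{1/2}$, for which a ball of radius $r$ has measure $r^{2m}$.

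Let $H=H(z)$ be the $(m+1)\times(m+1)$ matrix of second derivatives of $s$. Euler's identity gives $Hz=d\,\partial s(z)$, and
\[
Df(z)v=|\partial s(z)|^{-1}P_{f(z)}\overline{Hv},\qquad Df(z)^{-1}w=|\partial s(z)|\,P_zH^{-1}\bar w .
\]
Consequently
\begin{equation}\label{cond}
\|Df(z)^{\pm1}\|\le d\,\|H\|\,\|H^{-1}\| .
\end{equation}
Let $J=|\det Df|^2$ be the absolute real Jacobian. Every point has $d^m$ preimages counted with multiplicity, and we set
\[
\cL\phi(x)=d^{-m}\sum_{f(z)=x}\phi(z).
\]
Let $\mu_T$ be the law of a uniformly chosen preimage under $f^T$ of a $\nu$-distributed point. Its density is $\prod_{t<T}d^{-m}J\circ f^t$.

We recall the construction of $\mu$; see \cite{DS}. Let $u=d^{-1}\log|\partial s|$ and $g_T=\sum_{t<T}d^{-t}u\circ f^t$. Since $f^T$ is holomorphic or antiholomorphic, $\omega_T=\omega+dd^cg_T$ is nonnegative and $\omega_T^m=\mu_T$. The $g_T$ converge uniformly to a function $g_\infty$, and $\mu_T\to\mu=\omega_\infty^m$. Hence $\int\cL\phi\,d\mu=\int\phi\,d\mu$. The measure $\mu$ is mixing. We call $\phi$ \emph{$A\omega$-psh} if it is quasi-plurisubharmonic with $dd^c\phi\ge-A\omega$.

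\begin{lemma}\label{equi}
An $A\omega$-psh function $\phi$ is $\mu$-integrable, and $|\int\phi\,d\mu-\int\phi\,d\mu_T|\le4mA\,d^{-T}\sup|u|$.
\end{lemma}

\begin{proof}
By decreasing approximation we may take $\phi$ smooth. Integration by parts turns the difference into
\[
\sum_{i=0}^{m-1}\int(g_\infty-g_T)\,dd^c\phi\wedge\omega_\infty^i\wedge\omega_T^{m-1-i}.
\]
Writing $dd^c\phi=(A\omega+dd^c\phi)-A\omega$ shows that each signed measure here has total variation at most $2A$. Finally $|g_\infty-g_T|\le2d^{-T}\sup|u|$.
\end{proof}

In particular $\log|\det H|$, and hence $\log\|Df^{\pm1}\|$, is $\mu$-integrable. Let $B(z)$ denote either the inverse or the adjoint of $Df(z)$. In both cases it maps $f(z)^\perp$ to $z^\perp$. For a complex $k$-plane $V\subset f(z)^\perp$, let $\varphi(z,V)$ be the logarithm of the product of the $k$ singular values of $B(z)|_V$. Put $\beta_k=-(\chi_1+\dots+\chi_k)$ for the inverse and $\beta_k=\chi_m+\dots+\chi_{m-k+1}$ for the adjoint.

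\begin{lemma}\label{reduce}
For any real number $\alpha$,
\[
|\beta_k-\alpha|\le\int\sup_{V\subset x^\perp,\ \dim V=k}\big|\cL[\varphi(\cdot,V)](x)-\alpha\big|\,\mu(dx).
\]
\end{lemma}

\begin{proof}
Let $x_0$ have law $\mu$ and let $x_t$ be a uniform preimage of $x_{t-1}$. Each $x_t$ has law $\mu$. Choose a uniform $k$-plane $V_0\subset x_0^\perp$ and put $V_t=B(x_t)V_{t-1}$. Then
\[
\sum_{t=1}^T\varphi(x_t,V_{t-1})=\log\big\|\wedge^k\big(B(x_T)\cdots B(x_1)|_{V_0}\big)\big\| .
\]
After averaging over $V_0$, removing the restriction to $V_0$ changes the right side by an amount bounded independently of $T$. The product is the inverse or the adjoint of $Df^T(x_T)$, so the expectation divided by $T$ tends to $\beta_k$. On the left, the $t$th term has conditional expectation $\cL[\varphi(\cdot,V_{t-1})](x_{t-1})$ given the past.
\end{proof}

\section{The Wishart ensemble and the derivative at a random preimage}

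The section $s$ is a standard complex Gaussian vector for the Euclidean norm on symmetric tensors. Let $\Pi_z$ be the orthogonal projection whose kernel consists of the polynomials with vanishing $2$-jet at $z$. We call $j=\Pi_zs$ the \emph{jet} at $z$. At $z=(1,0,\dots,0)$, with $Z=(Z_0,Z')$,
\begin{equation}\label{jet}
j=aZ_0^N+\sqrt N\,Z_0^{N-1}b^TZ'+\tfrac12\sqrt{Nd}\,Z_0^{N-2}Z'^TYZ',\qquad
H=\begin{pmatrix}Nd\,a&d\sqrt N\,b^T\\ d\sqrt N\,b&\sqrt{Nd}\,Y\end{pmatrix}.
\end{equation}
Here $a,b,Y$ are independent, $a$ and $b$ are standard, and $Y$ has the law of $Y_m$, where $Y_r$ denotes the $r\times r$ complex symmetric matrix with density proportional to $\exp(-\frac12\Tr YY^*)$. By \cite[Section 4]{G}, the eigenvalues of $Y_rY_r^*$ are distributed as those of a real Wishart matrix of size $r$ with $r+1$ degrees of freedom.

We use the following standard facts \cite[Section 3.2]{Mu}. Let $\gamma_a$ denote a gamma variable of shape $a$, so that $\E\log\gamma_a=\psi(a)$ with $\psi$ the digamma function. If $W$ is real Wishart of size $r$ with $p$ degrees of freedom, then $\det W$ is a product of independent variables $2\gamma_{i/2}$, $p-r<i\le p$. Weighting the law by $\det W$ raises $p$ by two. The inverse of a $k\times k$ principal block of $W^{-1}$ is Wishart with $p-r+k$ degrees of freedom. In the complex case the factors are $\gamma_i$, the weight raises $p$ by one, and the last statement is unchanged.

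The pair $(z,j)$ determines $f(z)$, $Df(z)$ and $H(z)$. Let $\Pa^*$ be the law of this pair, with $z$ distributed by $\nu$, weighted by $d^{-m}J$. It is the law of a uniform preimage of a $\nu$-distributed point, together with its jet. Weighting by the Jacobian in this way is familiar from the work of Shub and Smale~\cite{SS}. Set
\[
\alpha_k=\E^*\varphi(z,V),\qquad V\text{ a uniform $k$-plane in }f(z)^\perp .
\]
The goal of this section is the following result, valid for every fixed $N\ge3$.

\begin{proposition}\label{rmt}
For $B=Df^{-1}$ we have $\max_{k\le m}k^{-1}|\alpha_k+\lambda_1+\dots+\lambda_k|\to0$. For $B=Df^*$ we have $\alpha_1\le\lambda_m+o(1)$.
\end{proposition}

\subsection{A matrix model}
Multiplying $j$ by a phase and rotating $Z'$, we may assume that $a\ge0$ and $b=|b|e_1$. Put
\[
\rho=Na^2+|b|^2,\qquad\theta=Na^2/\rho,\qquad U=d\rho(1-\theta)^2,\qquad X=(m+1)\theta+U .
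\]
Then $f(z)=(\sqrt\theta,\sqrt{1-\theta},0,\dots,0)$, and in the natural orthonormal frames
\begin{equation}\label{model}
Df(z)v=\sqrt{d/\rho}\;\overline{Mv},\qquad M=DY-\sqrt U\,e_1e_1^T,\qquad D=\diag(\sqrt\theta,1,\dots,1).
\end{equation}
(When $b=0$, the quadratic part of $\log\|s\|_h^2$ at $z$ has eigenvalues $-N(1\pm\varsigma_i)$, where the $\varsigma_i$ are the singular values of $Df(z)$. This is the description of the Morse index given in the introduction.)

Homogeneous polynomials in $Y$ of different degrees are orthogonal, and $\E|\det Y_r|^2=(r+1)!$. Hence $\E[|\det M|^2\mid\theta,\rho]=m!\,X$. Since $a^2\sim\gamma_1$, $|b|^2\sim\gamma_m$ and $d^{-m}J=\rho^{-m}|\det M|^2$, the density of $(\theta,\rho)$ under $\Pa^*$ is
\begin{equation}\label{dens}
\frac mN(1-\theta)^{m-1}e^{-\rho(1-d\theta/N)}X .
\end{equation}
With $t=m\theta$, the density of $(t,\rho)$ is at most $CXe^{-t/2-\rho/N}$ and converges to $N^{-1}(t+d\rho)e^{-t-\rho}$. In particular
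\begin{equation}\label{rho}
\E^*\big(X+X^{-1}+\rho+\rho^{-1/2}\big)\le C,\qquad\E^*\log\rho\to\psi(1)+d/N .
\end{equation}

Given $(\theta,\rho)$, the law of $Y$ under $\Pa^*$ is weighted by $|\det M|^2$. Suppose a standard Gaussian vector is weighted by $|P|^2$, where the holomorphic polynomial $P$ has degree at most $p$ in a group of $n$ coordinates. By orthogonality of monomials, the squared norm of that group has mean at most $n+p$. Therefore
\begin{equation}\label{Ymom}
\E^*\|Y\|_{\rm HS}^2\le m^2+3m,\qquad\E^*|Ye_1|^2\le Cm,\qquad\E^*|Y_{11}|^2\le4 .
\end{equation}

Let $V$ be an independent uniform $m\times k$ isometry, and put $Z_k=k!\det(V^*(MM^*)^{-1}V)$. For $B=Df^{-1}$, \eqref{model} gives
\begin{equation}\label{alpha}
-2\alpha_k=k\log d-k\,\E^*\log\rho+\log k!-\E^*\log Z_k .
\end{equation}

\begin{lemma}\label{bulk}
For $1\le k\le m$ we have $\E^*Z_k\le C$ and $\E^*(\log Z_k)^2\le Ck$.
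\end{lemma}

\begin{proof}
The average of $Z_k$ over $V$ is
\[
\bar Z_k=k!\binom mk^{-1}\|\wedge^{m-k}M\|_{\rm HS}^2\,/\,|\det M|^2 .
\]
By orthogonality and the Wishart description,
\[
\E\big[\|\wedge^{m-k}M\|_{\rm HS}^2\mid\theta,\rho\big]=\frac{k+(m-k)\theta}m\binom mk\frac{(m+1)!}{(k+1)!}+U\binom{m-1}k\frac{m!}{(k+1)!}.
\]
Thus $\E^*Z_k\le\E^*(1+2k/X)/(k+1)\le C$. It remains to bound $\log^-Z_k$.

Write $Y=\left(\begin{smallmatrix}Y_{11}&y^T\\y&Y'\end{smallmatrix}\right)$. Then $\det M=\zeta\det Y'$, with $\zeta=\sqrt\theta(Y_{11}-y^TY'^{-1}y)-\sqrt U$. Let $\Pa'$ be the law under which $(\theta,\rho)$ has density \eqref{dens} and $Y$ is independent of it and weighted by $|\det Y'|^2$. We have $d\Pa^*/d\Pa'=|\zeta|^2/X$.

Under $\Pa'$ the eigenvalues $w_i$ of $Y'Y'^*$ are distributed as those of a real Wishart matrix $W$ of size $m-1$ with $m+2$ degrees of freedom. Each principal $k\times k$ minor of $W^{-1}$ has the law of $\prod_{i=4}^{k+3}(2\gamma_{i/2})^{-1}$. Taking $k=1$ gives $\|\sum w_i^{-1}\|_{L^{3/2}}\le Cm$. Given $Y'$, the third absolute moment of the Gaussian quadratic form $y^TY'^{-1}y$ is at most $C(\sum w_i^{-1})^{3/2}$. So $|\zeta|^2/X$ is bounded in $L^{3/2}(\Pa')$, and by H\"older's inequality it suffices to prove $\|\log^-Z_k\|_{L^6(\Pa')}\le C\sqrt k$.

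Let $k<m$. Write $w_I=\prod_{i\in I}w_i$ and express $y$ in an eigenbasis of $Y'Y'^*$. Keeping only the minors that avoid the first row and use the first column, we get
\[
\|\wedge^{m-k}M\|_{\rm HS}^2\ge|\det Y'|^2\sum_{|I|=k}w_I^{-1}|y_I|^2 .
\]
Since $\binom{m-1}k\ge\binom mk/(k+1)$, it follows that $Z_k\ge\xi_1\xi_2\xi_3/((k+1)|\zeta|^2)$, where
\[
\xi_1=\frac{Z_k}{\bar Z_k},\qquad\xi_2=\frac{\sum w_I^{-1}|y_I|^2}{\sum w_I^{-1}},\qquad\xi_3=k!\binom{m-1}k^{-1}\sum w_I^{-1}.
\]
Each $\xi_i$ is a convex combination of terms whose conditional law, given the weights, is known. For $\xi_1$, by Cauchy--Binet, the terms are $\binom mk|\det V_I|^2$. Orthonormalizing a Gaussian matrix represents $|\det V_I|^2$ as a quotient of variables with the laws of $\prod_{i\le k}\gamma_i$ and $\prod_{m-k<i\le m}\gamma_i$. For $\xi_2$ the terms have the law of $\gamma_k$. For $\xi_3$ they are $k!$ times the principal minors of $W^{-1}$.

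Now $\log^-$ is convex, and $\|\log(\gamma_a/a)\|_{L^6}\le Ca^{-1/2}$ for $a\ge1$. Minkowski's inequality gives $\|\log^-\xi_i\|_{L^6}\le C\sqrt k$. The factor $\zeta$ is harmless because $\E'|\zeta|^2=\E^*X\le C$. For $k=m$, apply the same estimates to $Z_m=m!/(|\zeta|^2\prod w_i)$.
\end{proof}

In frames adapted to $z$ and $f(z)$, the matrix $H$ is block triangular with diagonal blocks $d\sqrt{N\rho}$ and $\sqrt{Nd}\,M$. So $\|H^{-1}\|\le(1+\rho^{-1/2})(1+\|M^{-1}\|)(1+\|H\|)$. As $\E^*\|M^{-1}\|^2\le m\E^*Z_1$, we obtain from \eqref{rho} and \eqref{Ymom} that
\begin{equation}\label{tail}
\E^*\big(\|H\|+\|H^{-1}\|\big)^{1/3}\le m^C .
\end{equation}
With \eqref{cond}, this gives $|\alpha_k|\le Ck\log m$ for both choices of $B$.

\subsection{The hard edge}
For fixed $k$ we need the limit law of $Z_k$. The next lemma is a determinant-weighted analogue of the joint law of the scattering and time-delay matrices found by Marciani, Brouwer and Beenakker~\cite{MBB}.

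\begin{lemma}\label{edge}
Fix $\ell\ge1$. Let $A$ have the law of $Y_r$ weighted by $|\det Y_r|^2$, and let $G$ be an independent standard complex Gaussian $r\times\ell$ matrix. As $r\to\infty$, the pair
\[
\Sigma=r^{-1/2}G^TA^{-1}G,\qquad\Gamma=r^{-1}(A^{-1}G)^*(A^{-1}G)
\]
converges in law. In the limit $\Sigma$ has density proportional to $\det(1+\Sigma^*\Sigma)^{-\ell-2}$ on the complex symmetric matrices, and
\[
\Gamma=(1+\Sigma^*\Sigma)^{1/2}\,\mathcal W^{-1}(1+\Sigma^*\Sigma)^{1/2},
\]
where $\mathcal W$ is an independent complex Wishart matrix with $2\ell+3$ degrees of freedom.
\end{lemma}

\begin{proof}
Put $q=\ell+1$ and $n=(r+1)/2$. We start from the identity, for symmetric $S$,
\begin{equation}\label{FK}
\frac{\E|\det(Y_r+S)|^{2q}}{\E|\det Y_r|^{2q}}={}_1F_1\big(-q;n;-\tfrac12SS^*\big),
\end{equation}
where ${}_1F_1(a;n;x)=\sum_\kappa\frac{(a)_\kappa}{(n)_\kappa}\frac{C_\kappa(x)}{|\kappa|!}$ is the zonal polynomial series \cite[Chapter 7]{Mu}.

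To check it, we use the results of Faraut and Kor\'anyi~\cite{FK}. Polynomials in $Y_r$ split into orthogonal $U(r)$-modules $\mathcal P_\kappa$, indexed by partitions. The $\mathcal P_\kappa$-component of $e^{\Tr(Y_rS^*)/2}$ has squared Gaussian norm $C_\kappa(SS^*/2)/|\kappa|!$. On $\mathcal P_\kappa$, the squared Gaussian norm is $(n)_\kappa$ times the mean square on the Shilov boundary, where $|\det|$ is constant. Hence multiplication by $\det^q$, which maps $\mathcal P_\kappa$ to $\mathcal P_{\kappa+(q,\dots,q)}$, multiplies squared norms by $\E|\det Y_r|^{2q}(n+q)_\kappa/(n)_\kappa$. Shifting the Gaussian, we find that the left side of \eqref{FK} equals $e^{-\Tr SS^*/2}{}_1F_1(n+q;n;SS^*/2)$. Kummer's relation gives \eqref{FK}.

For an $\ell\times\ell$ symmetric $\Sigma$, define
\[
w_r(\Sigma)=\E\left|\det\begin{pmatrix}\sqrt r\,\Sigma&G'^T\\G'&Y_{r-\ell}\end{pmatrix}\right|^{2q}\Big/\ \E|\det Y_r|^{2q},
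\]
with $G'$ an independent standard Gaussian matrix. Taking $S=\sqrt r\,\Sigma\oplus0$ in \eqref{FK} shows that the polynomial $\E\,w_r(\Sigma+r^{-1/2}Y_\ell)$ converges to ${}_1F_0(-q;-\Sigma\Sigma^*)=\det(1+\Sigma^*\Sigma)^q$. Averaging over $r^{-1/2}Y_\ell$ tends to the identity on polynomials of degree at most $2q\ell$. So $w_r$ has the same limit, locally uniformly.

Now let $K=A^{-1}G$. The density of $(A,K)$ is proportional to
\[
|\det A|^{2q}\exp\big(-\tfrac12\|A\|_{\rm HS}^2-\|AK\|_{\rm HS}^2\big).
\]
By unitary invariance we may take $K=\binom R0$ with $R=(r\Gamma)^{1/2}$, at the cost of a Jacobian $(\det\Gamma)^{r-\ell}$. In the corresponding blocks of $A$, substitute $A_{11}=\sqrt r\,R^{-T}\Sigma R^{-1}$ and $A_{21}=G'(1+r\Gamma)^{-1/2}$. The Jacobians are proportional to $(\det\Gamma)^{-\ell-1}$ and $\det(1+r\Gamma)^{\ell-r}$. Integrating out $G'$ and $A_{22}$, we see that the density of $(\Sigma,\Gamma)$ is proportional to
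\[
(\det\Gamma)^{-\ell-1}\det(\Gamma+r^{-1})^{-2q}\det\big(1+(r\Gamma)^{-1}\big)^{\ell-r}e^{-\frac12\|A_{11}\|_{\rm HS}^2-\Tr\Gamma^{-1}\Sigma^*\Sigma}\,w_r(E^T\Sigma E),
\]
where $E=(1+(r\Gamma)^{-1})^{1/2}$. Locally uniformly on $\{\Gamma>0\}$ this tends to
\[
(\det\Gamma)^{-2q-\ell-1}\det(1+\Sigma^*\Sigma)^q\exp\big(-\Tr\Gamma^{-1}(1+\Sigma^*\Sigma)\big),
\]
which is a multiple of the density of the asserted limit.

It remains to check tightness in $\{\Gamma>0\}$. The eigenvalues $w_i$ of $AA^*$ satisfy $\E\sum w_i^{-1}=r/2$, so $\E\Tr\Gamma$ and $\E\|\Sigma\|^2$ are bounded. In an eigenbasis, $\det\Gamma=r^{-\ell}\sum_{|I|=\ell}w_I^{-1}|\det G_I|^2$. The convexity argument of Lemma~\ref{bulk} then bounds $\E\log^-\det\Gamma$.
\end{proof}

We also use a decomposition going back to Hua~\cite{H}. Let $S=\left(\begin{smallmatrix}S_{11}&p^T\\p&S'\end{smallmatrix}\right)$ be symmetric of size $i$, and put $\sigma=p^T(1+S'^*S')^{-1}\bar p$. A Schur complement in $\left(\begin{smallmatrix}1&S\\-\bar S&1\end{smallmatrix}\right)$ gives
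\[
\det(1+S^*S)=\det(1+S'^*S')\big[(1+\sigma)^2+|S_{11}-z_0|^2\big],
\]
with $z_0$ depending only on $(p,S')$. Suppose $S$ has density proportional to $\det(1+S^*S)^{-i-2}$. Integrating over $S_{11}$ and then $p$, we find that $S'$, $\sigma$ and $\sigma'=|S_{11}-z_0|^2/(1+\sigma)^2$ are independent. The matrix $S'$ has the same law with $i-1$ in place of $i$, and
\[
\frac\sigma{1+\sigma}\sim{\rm Beta}(i-1,i+3),\qquad\frac{\sigma'}{1+\sigma'}\sim{\rm Beta}(1,i+1),
\]
with $\sigma=0$ if $i=1$. So $\Delta_i=\E\log\det(1+S^*S)$ satisfies
\begin{equation}\label{hua}
\Delta_0=0,\qquad\Delta_i-\Delta_{i-1}=2\psi(2i+2)-2\psi(i+3)+\frac1{i+1}.
\end{equation}

\begin{lemma}\label{fixedk}
Let $X_\infty=t+d\rho$, where $(t,\rho)$ has density $N^{-1}(t+d\rho)e^{-t-\rho}$, and let $\gamma_k$ be independent of it. For fixed $k$,
\[
\E^*\log\frac{Z_k}{k!}\longrightarrow L_k:=\Delta_k-\sum_{i=k+4}^{2k+3}\psi(i)+\E\log\Big(1+\frac{\gamma_k}{X_\infty}\Big).
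\]
\end{lemma}

\begin{proof}
By Lemma~\ref{bulk} it is enough to find the limit law and compute its logarithmic mean. Put $\ell=k+1$, $r=m-\ell$ and $\tilde Y=Y-\sqrt{U/\theta}\,e_1e_1^T$. Since $M$ and $M^T=\tilde YD$ have the same singular values, $Z_k/k!$ has the law of the Gram determinant of $D^{-1}\tilde Y^{-1}V$. By invariance under unitary congruences fixing $e_1$, we may assume that the range of $V$ lies in $\C^\ell$. This range converges in probability to $\{\xi\in\C^\ell:\xi_1=0\}$.

Write $Y=\left(\begin{smallmatrix}Y_\ell&G^T\\G&A\end{smallmatrix}\right)$. Consider first the law under which $(\theta,\rho)$ has density \eqref{dens} and $Y$ is independent of it and weighted by $|\det A|^2$. Then Lemma~\ref{edge} applies. The Schur complement of $A$ in $\tilde Y$, divided by $-\sqrt r$, converges to
\[
\tilde\Sigma=\Sigma+\kappa\,e_1e_1^T,\qquad\kappa=\sqrt{d\rho/t}.
\]
Jointly with this, the density of $\Pa^*$ with respect to the present law converges to $|\det\tilde\Sigma|^2/(1+\kappa^2)$, and for $\xi\in\C^\ell$,
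\begin{equation}\label{form}
|D^{-1}\tilde Y^{-1}\xi|^2\longrightarrow v^*\Gamma v+|v_1|^2/t,\qquad v=\tilde\Sigma^{-1}\xi .
\end{equation}

Consider the Lagrangian subspace $\mathcal E=\{(v,w):w=\Sigma v\}$ of $\C^{2\ell}$. The measure $\det(1+\Sigma^*\Sigma)^{-\ell-1}d\Sigma$ is the volume of the Lagrangian Grassmannian, invariant under unitary symplectic maps. Relative to it, the limiting density of $\mathcal E$ is a constant times $\det(1+\Sigma^*\Sigma)^{-1}$, which is the real Jacobian of the projection $v:\mathcal E\to\C^\ell$. Introduce unitary symplectic coordinates $(\xi,-v')$ by
\[
\xi_1=\frac{w_1+\kappa v_1}{\sqrt{1+\kappa^2}},\qquad v_1'=\frac{v_1-\kappa w_1}{\sqrt{1+\kappa^2}},\qquad\xi_i=w_i,\quad v_i'=v_i\quad(i\ge2).
\]
Multiplication by $|\det\tilde\Sigma|^2/(1+\kappa^2)$ turns the Jacobian of $v$ into the Jacobian of $\xi$. By invariance the limiting weight has mean one, so the convergence in law passes to $\Pa^*$. Moreover, under the weighted limit law $\mathcal E=\{v'=S\xi\}$, where $S$ has density proportional to $\det(1+S^*S)^{-\ell-2}$ and is independent of $(t,\rho)$.

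On the hyperplane $\mathcal E_0=\mathcal E\cap\{\xi_1=0\}$ the two meanings of $\xi$ agree, and $|v_1|^2/t=|v_1'|^2/X_\infty$. By Lemma~\ref{edge}, the form $v^*\Gamma v$ has matrix $\mathcal W_0^{-1}$ in an orthonormal basis of $\mathcal E_0$. Here $\mathcal W_0$ is an independent complex Wishart matrix of size $k$ with $2k+4$ degrees of freedom. In the notation of Hua's decomposition, the parametrization of $\mathcal E_0$ by $\xi$ has Gram determinant $\det(1+S'^*S')(1+\sigma)$, and the functional $v_1'$ on $\mathcal E_0$ has squared norm $\sigma/(1+\sigma)$. By \eqref{form}, $Z_k/k!$ therefore converges in law to
\[
\frac{\det(1+S'^*S')\,(1+\sigma)}{\det\mathcal W_0}\Big(1+\frac\sigma{1+\sigma}\,\frac{(\mathcal W_0)_{11}}{X_\infty}\Big).
\]
Here $\sigma/(1+\sigma)\sim{\rm Beta}(k,k+4)$ and $(\mathcal W_0)_{11}\sim\gamma_{2k+4}$, so their product has the law of $\gamma_k$. Finally $\E\log(1+\sigma)=\psi(2k+4)-\psi(k+4)$ and $\E\log\det\mathcal W_0=\sum_{i=k+5}^{2k+4}\psi(i)$.
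\end{proof}

\begin{proof}[Proof of Proposition \ref{rmt}]
Put $L_0=0$ and $\gamma_0=0$. From \eqref{hua} and the identity $\E\phi(\gamma_k)-\E\phi(\gamma_{k-1})=\E\phi'(\gamma_k)$,
\[
L_{k-1}-L_k=\psi(k+3)-\frac1{2k+2}-\E\frac1{X_\infty+\gamma_k}.
\]
The Laplace transform of $X_\infty$ is $-N^{-1}\frac{d}{du}[(1+u)^{-1}(1+(N-1)u)^{-1}]$. Multiplying by $(1+u)^{-k}$ and integrating by parts gives
\[
\E\frac1{X_\infty+\gamma_k}=\frac1N-\frac kN\int_0^\infty\frac{du}{(1+(N-1)u)(1+u)^{k+2}}.
\]
So \eqref{lambda} can be rewritten as
\begin{equation}\label{lambda2}
2\lambda_k=\log d-\psi(1)-\frac dN+\psi(k+3)-\frac1{2k+2}-\E\frac1{X_\infty+\gamma_k}.
\end{equation}
Together with \eqref{rho} and \eqref{alpha}, this proves $-\alpha_k\to\lambda_1+\dots+\lambda_k$ for each fixed $k$. Uniformly in $k$, Lemma~\ref{bulk} gives
\[
-2\alpha_k/k=\log c_N+k^{-1}\log k!+O(k^{-1/2})+o(1).
\]
Comparison with \eqref{largek} proves the first assertion. For $B=Df^*$, Jensen's inequality, \eqref{rho} and \eqref{Ymom} give
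\[
2\alpha_1\le\log d-\E^*\log\rho+\log\big(\E^*\|M\|_{\rm HS}^2/m\big)\le\log(c_Nm)+o(1).\qedhere
\]
\end{proof}

\section{Trees of preimages}

Let $Q_x$ be the conditional law of $(z,j)$ under $\Pa^*$ given $f(z)=x$. By unitary invariance we may choose $Q_x$ equivariant, and hence weakly continuous in $x$.

Fix a rooted tree with $K$ non-root vertices, and write $v^-$ for the parent of $v$. We attach a point $z_v$ to every vertex and a jet $j_v$ to every non-root vertex, in two ways. In both, the root point has law $\nu$.
\begin{itemize}
\item Under $\Pa$, we sample one section $s$ independently of the root point. Each $z_v$ is an independently chosen uniform preimage of $z_{v^-}$, and $j_v=\Pi_{z_v}s$.
\item Under $\Q$, each pair $(z_v,j_v)$ is sampled afresh from $Q_{z_{v^-}}$.
\end{itemize}

\begin{proposition}\label{tree}
Let $N\ge7$ and $K\le m^{6/5}$. Let $E$ be an event that is unchanged when any one jet is multiplied by a phase. Then
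\[
\Pa(E)\le\Q(E)+K^2m^{-3}(\log m)^C .
\]
\end{proposition}

\begin{proof}
We bound $\Pa$ from below on nearly orthogonal configurations. The number of preimages is deterministic, so the total mass is known and no other configuration needs to be examined.

Put $\tau=m^{-1/2}\log m$, and let $\mathcal O$ be the event that $|\langle z_v,z_w\rangle|<\tau$ for all $v\ne w$. By \eqref{dens}, under $\Q$ the points form a reversible Markov chain on the tree, with transition density at most $C(1+m|\langle x,y\rangle|^2)$ with respect to $\nu$. Given the points, the jets are independent and phase invariant, and the law of $j_v$ depends only on $(z_v,z_{v^-})$. In particular $\Q(\mathcal O^c)\le CK^2m(1-\tau^2)^m$, which is smaller than any power of $m$.

On tensors, $\Pi_z$ is a sum of boundedly many tensor products of projections. In each, at least $N-2$ factors are the projection onto $\C z$. Hence $\|\Pi_z\Pi_w\|\le C|\langle z,w\rangle|^{N-4}$. For fixed points satisfying $\mathcal O$, the Gaussian vector $\mathbf j=(\Pi_{z_v}s)_v$ has covariance $1+R$, where $R$ has zero diagonal blocks and $\|R\|\le CK\tau^3\le\frac12$. Its density with respect to the product of its marginals is
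\[
\varrho=\det(1+R)^{-1}\exp\big(\langle R\mathbf j,\mathbf j\rangle-\langle(1+R)^{-1}R\mathbf j,R\mathbf j\rangle\big).
\]
Since $\Tr R=0$, we have $\det(1+R)\le1$, and so
\begin{equation}\label{lower}
\varrho\ge1+\langle R\mathbf j,\mathbf j\rangle-2|R\mathbf j|^2 .
\end{equation}

We claim the Kac--Rice identity $d\Pa=\varrho\,d\Q$ on $\mathcal O$. To see it, modify both experiments by replacing $z_{v^-}$, when $z_v$ is sampled, with a uniform point of the $\epsilon$-ball around it. For fixed $s$, the points of the first experiment then have density
\[
\prod_v d^{-m}J(z_v)\,\epsilon^{-2m}\mathbf 1\{\dist(f(z_v),z_{v^-})<\epsilon\}.
\]
This is a function of the points and jets. It is also the density of the second experiment with respect to independent uniform points with independent Gaussian jets. By Fubini's theorem, the identity holds for the modified experiments. Now test against continuous functions compactly supported in $\mathcal O$ and let $\epsilon\to0$. Both $Q_x$ and the uniform measure on $f^{-1}(x)$ are continuous in $x$, so the claim follows.

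Integrate \eqref{lower} over $E^c\cap\mathcal O$. Phase invariance removes the term $\langle R\mathbf j,\mathbf j\rangle$ and the cross terms in $|R\mathbf j|^2$. We get
\[
\Pa(E^c)\ge\Q(E^c\cap\mathcal O)-2\sum_{v\ne w}\E_\Q\big[|\Pi_{z_v}j_w|^2;\mathcal O\big],
\]
the sum being over non-root vertices. It now suffices to prove
\begin{equation}\label{pair}
\E_\Q\big[|\Pi_{z_v}j_w|^2;\mathcal O\big]\le m^{4-N}(\log m)^C .
\end{equation}
Each $(z_w,j_w)$ has law $\Pa^*$, so $\E_\Q|j_w|^2\le Cm^2$.

Suppose $v\ne w^-$. Re-rooting the chain at $w$ shows that, given $(z_w,j_w)$, the law of $z_v$ restricted to $\mathcal O$ is at most $C(\log m)^2\nu$. By Schur's lemma, $\int\Pi_z\,\nu(dz)$ is the scalar $\binom{m+2}2/\binom{m+N}N\le Cm^{2-N}$. This gives \eqref{pair}.

If $v=w^-$, then $z_v=(\sqrt\theta,\sqrt{1-\theta},0,\dots,0)$ in the coordinates of \eqref{model}, with $\sqrt\theta<\tau$. The norm of a jet is at most the Hilbert--Schmidt norm of its Hessian. Differentiating the polynomial $j$ in \eqref{jet} twice at $z_v$ gives
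\[
|\Pi_{z_v}j_w|\le C\big(\tau^{N-2}|j_w|+\tau^{N-3}(|b|+|Ye_1|)+\tau^{N-4}|Y_{11}|\big).
\]
Now \eqref{pair} follows from \eqref{rho} and \eqref{Ymom}.
\end{proof}

From now on we fix
\[
L=\lfloor m^{1.1}\rfloor,\qquad\eta=m^{-1/50},\qquad\Lambda=e^{(\log m)^2},\qquad T=\lceil(\log m)^3\rceil .
\]
Call $z$ \emph{regular} if $\|H(z)^{\pm1}\|\le\Lambda$. The next lemma shows that slightly more than $m$ independent preimages control all subspaces at once.

\begin{lemma}\label{ulln}
Fix either choice of $B$. Let $(z_i,j_i)$, $1\le i\le L$, be independent with law $Q_x$. With probability at least $1-\eta$, all the $z_i$ are regular and
\[
\Big|\frac1L\sum_{i=1}^L\varphi(z_i,V)-\alpha_k\Big|\le\eta k\qquad\text{for every $k$ and every $k$-plane }V\subset x^\perp .
\]
\end{lemma}

\begin{proof}
By \eqref{tail}, regularity fails with probability smaller than any power of $m$.

The law $Q_x$ is invariant under the unitary group of $x^\perp$. Given the singular values of $B(z_i)$, the variable $2\varphi(z_i,V)$ thus has the law of $\log\det(G^*AG)-\log\det(G^*G)$, with $A>0$ fixed and $G$ a standard Gaussian $m\times k$ matrix. As a function of one column $g$, each of these logarithms is a constant plus $\xi=\log\langle A'g,g\rangle$, where $A'\ge0$ and $\Tr A'=1$. We have $\E e^\xi=1$, and $\E e^{-\xi/2}\le\sqrt\pi$ by convexity. So $\E e^{t(\xi-\E\xi)}\le e^{Ct^2}$ for $|t|\le\frac14$.

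By Jensen's inequality the same bound holds for the martingale differences obtained by revealing the columns one at a time. Let $a_{i,k}$ be the conditional mean of $\varphi(z_i,V)$, which does not depend on $V$. Using Cauchy--Schwarz we obtain $\E e^{t(\varphi(z_i,V)-a_{i,k})}\le e^{Ckt^2}$ for $|t|\le\frac14$. For each fixed $V$, therefore,
\[
\Pr\Big(\Big|\frac1L\sum_i\big(\varphi(z_i,V)-a_{i,k}\big)\Big|>\frac{\eta k}3\Big)\le2e^{-c\eta^2kL}\le2e^{-ckm^{1.06}} .
\]

The $m\times k$ isometries have a $\Lambda^{-6}$-net of cardinality at most $\exp(Cmk(\log m)^2)$, so a union bound over the net and over $k$ applies. At a regular point, \eqref{cond} shows that moving $V$ by $\Lambda^{-6}$ changes $\varphi$ by at most $k/\Lambda$.

Finally, the $a_{i,k}$ are independent in $i$ and have mean $\alpha_k$. Their variance is at most $Ck^2(\log m)^2$, by \eqref{cond} and \eqref{tail}. By Chebyshev's inequality, the probability that their average misses $\alpha_k$ by $\eta k/3$ for some $k\le m$ is at most $Cm(\log m)^2/(\eta^2L)=o(\eta)$.
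\end{proof}

\section{Proof of the main result}

Throughout this section $N\ge7$, and \emph{typically} means with probability tending to one over the choice of $s$.

\subsection{Passing from $\mu_T$ to $\mu$}
By Markov's inequality, the norm of $s$ is typically at most $m^N$. Then its derivatives of order at most three are bounded by $m^C$ on the ball of radius two. Typically we also have
\[
\min_{|z|=1}|\partial s(z)|\ge\epsilon_0:=e^{-m(\log m)^2}.
\]
Indeed, otherwise $|\partial s|\le2\epsilon_0$ on a set of measure at least $(\epsilon_0m^{-C})^{2m}$. The expected measure of this set is at most $(2\epsilon_0)^{2m+2}$, and the ratio of the second quantity to the first tends to zero.

We work on the event where these bounds hold. There, Lemma~\ref{equi} and the formula for the density of $\mu_T$ give
\begin{equation}\label{transfer}
\Big|\int\phi\,d\mu-\int\phi\,d\mu_T\Big|\le A\Lambda^{-50}\quad\text{for $A\omega$-psh }\phi,\qquad\frac{d\mu_T}{d\nu}\le e^{m^{2.1}} .
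\end{equation}

\begin{lemma}\label{sing}
Let $h=\log^+(\|H^{-1}\|/\Lambda)$. Then $\int h\,d\mu\to0$ in probability.
\end{lemma}

\begin{proof}
We have
\[
h=\max\big(\log(\|\operatorname{adj}H\|/\Lambda),\ \log|\det H|\big)-\log|\det H|,
\]
a difference of $(m+1)N\omega$-psh functions. By \eqref{transfer} we may replace $\mu$ with $\mu_T$, and
\[
\int h\,d\mu_T\le m^{2.2}\mu_T(h>0)+e^{m^{2.1}-m^{2.2}}\int e^h\,d\nu .
\]
Proposition~\ref{tree} for a path of length $T$, together with \eqref{tail}, gives $\E\,\mu_T(h>0)\le m^{-3}(\log m)^C$. This handles the first term.

For the second, it suffices to show $\E\|H(z)^{-1}\|\le C\sqrt m$ at a fixed $z$. By \eqref{jet}, $\|H^{-1}\|\le\|\tilde H^{-1}\|$, where $\tilde H$ is distributed like $Y_{m+1}$ except that its corner entry has variance $N/d$ instead of $2$. Its density is at most twice that of $Y_{m+1}$. The least eigenvalue of $Y_{m+1}Y_{m+1}^*$ is exponential with mean $2/(m+1)$ (see \cite[Lemma 5.2]{G}), which gives the bound.
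\end{proof}

\begin{proposition}\label{quenched}
For either choice of $B$, $\max_{k\le m}k^{-1}|\beta_k-\alpha_k|\to0$ in probability.
\end{proposition}

\begin{proof}
For a $k$-plane $V$ put $\hat\varphi_V=k^{-1}(\varphi(\cdot,V)-\alpha_k)$. Define
\[
\Theta(x)=\sup_V|\cL\hat\varphi_V(x)|,\qquad\Psi(x)=\cL(1-\mathbf 1_{\rm reg})(x)+\sup_V|\cL(\hat\varphi_V\mathbf 1_{\rm reg})(x)|,
\]
where $V$ runs over all nonzero subspaces of $x^\perp$. By Lemma~\ref{reduce} it suffices to show that $\int\Theta\,d\mu\to0$ in probability. By \eqref{cond}, $|\hat\varphi_V|\le C\log\Lambda$ at regular points, and typically
\begin{equation}\label{crude}
|\hat\varphi_V|\le C\log\Lambda+h\quad\text{everywhere.}
\end{equation}

Take the tree formed by a path of length $T$ with $L$ leaves attached to its end. Under $\Pa$, given $s$, the end of the path has law $\mu_T$ and the leaves are independent uniform preimages of it. By Proposition~\ref{tree}, the conclusion of Lemma~\ref{ulln} holds for these leaves with $\Pa$-probability at least $1-2\eta$. By Jensen's inequality, replacing $\cL$ in $\Psi$ with the average over the leaves can only increase the expectation. Hence
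\[
\E\int\Psi\,d\mu_T\le C\eta\log\Lambda .
\]
Put $\delta=\eta^{1/3}$. Typically the set $\mathcal G=\{\Psi\le\delta\}$ has $\mu_T(\mathcal G)\ge1-\delta$.

Let $\mathcal G'$ be the $\Lambda^{-20}$-neighborhood of $\mathcal G$. For every $y$ the function $|\langle\cdot,y\rangle|^2$ is $2\omega$-psh. So the continuous function $-\min(1,\Lambda^{40}\dist(\cdot,\mathcal G)^2)$ is a supremum of $2\Lambda^{40}\omega$-psh functions, and is itself one. Applying \eqref{transfer} to it yields $\mu(\mathcal G')\ge1-2\delta$.

Let $x\in\mathcal G'$, and pick $x'\in\mathcal G$ within distance $\Lambda^{-20}$. At a regular preimage $z'$ of $x'$ we have $|\partial s(z')|\ge1/(d\Lambda)$ and $\|Df(z')^{-1}\|\le\Lambda^2$. In unitary affine charts centered at $z'$ and $x'$, the first two derivatives of $f$ are bounded by $\Lambda^3$ on the ball of radius $\Lambda^{-2}$. By the inverse function theorem, $f$ is injective on the ball of radius $\Lambda^{-6}$, and $x$ has a simple preimage $z$ within $\Lambda^{-17}$ of $z'$. By this injectivity, distinct points $z'$ give distinct points $z$.

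Transport $V\subset x^\perp$ to $V'\subset x'^\perp$ by the smallest rotation taking $x$ to $x'$. The same derivative bounds give $|\hat\varphi_V(z)-\hat\varphi_{V'}(z')|\le\Lambda^{-1}$. The preimages of $x$ not obtained in this way form a proportion at most $\delta$, and for them we use \eqref{crude}. Thus
\[
\Theta\le C\delta\log\Lambda+\cL h\ \text{ on }\mathcal G',\qquad\Theta\le C\log\Lambda+\cL h\ \text{ everywhere.}
\]
Therefore $\int\Theta\,d\mu\le C\delta\log\Lambda+\int h\,d\mu$, and Lemma~\ref{sing} finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
By Propositions \ref{rmt} and \ref{quenched}, there is a sequence $\epsilon_m\to0$ such that typically
\[
\Big|\sum_{i\le k}(\chi_i-\lambda_i)\Big|\le\epsilon_mk\quad\text{for all }k\le m,\qquad\chi_m\le\lambda_m+\epsilon_m .
\]
Fix $\epsilon\in(0,\frac12)$. By \eqref{largek} there is $k_0$ such that $|\lambda_i-\lambda_k|\le2\epsilon$ whenever $k\ge k_0$ and $|i-k|\le l:=\lceil\epsilon k\rceil$.

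For $k<k_0$, taking differences gives $|\chi_k-\lambda_k|\le2k_0\epsilon_m$. For $k\ge k_0$ we use that the $\chi_i$ are ordered. The exponent $\chi_k$ is at least the average of $\chi_{k-l+1},\dots,\chi_k$, hence at least $\lambda_k-2\epsilon-2\epsilon_m/\epsilon$. If $k+l\le m$, it is at most the average of $\chi_{k+1},\dots,\chi_{k+l}$, hence at most $\lambda_k+2\epsilon+3\epsilon_m/\epsilon$. If $k+l>m$, then $\chi_k\le\chi_m\le\lambda_k+2\epsilon+\epsilon_m$. Letting $m\to\infty$ and then $\epsilon\to0$ proves the theorem.\qed

\section{Random endomorphisms}

We now prove Theorem~\ref{endo}. Let $F=(s_0,\dots,s_m)$ and $f=[F]$. The argument above applies with $F$ in place of $\overline{\partial s}$, with $d=N$, with $H$ the Jacobian matrix of $F$, and with $j$ the $1$-jet of $F$. Section 2 and the deterministic parts of Section 5 carry over with the conjugations removed. We check the probabilistic inputs.

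\emph{The law of one step.} At $z=(1,0,\dots,0)$ we have $H=(Na,\sqrt N\,G)$, where $(a,G)$ is a square standard complex Gaussian matrix and $a=F(z)$. So $Df(z)=\sqrt{N/\rho}\,M$, where $\rho=|a|^2\sim\gamma_{m+1}$ and $M$ is an independent standard Gaussian $m\times m$ matrix. The weight defining $\Pa^*$ is $\rho^{-m}|\det M|^2$. Under $\Pa^*$, therefore, $z$ and $f(z)$ are independent and uniform, $\rho\sim\gamma_1$, and $MM^*$ is an independent complex Wishart matrix with $m+1$ degrees of freedom. The Wishart facts of Section 3 give, exactly,
\[
-2\alpha_k=\sum_{i=1}^k\big(\log N+\psi(i+1)-\psi(1)\big)\quad\text{for }B=Df^{-1},
\]
and $2\alpha_1=\log N+\psi(m+1)-\psi(1)$ for $B=Df^*$. This is Proposition~\ref{rmt} with $2\lambda_k=\log N+\sum_{i\le k}1/i$, and \eqref{largek} holds with $Ne^{\gamma_{\rm E}}$ in place of $c_N$. Since $\E^*\|M^{-1}\|_{\rm HS}^2=m$, the block triangular form of $H$ again gives \eqref{tail}.

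\emph{The comparison on trees.} The projections onto $1$-jets satisfy $\|\Pi_z\Pi_w\|\le C|\langle z,w\rangle|^{N-2}$. Also $\E^*|j|^2=(m+1)^2$, because $J$ is unchanged when $j$ is scaled. These two facts give \eqref{pair} at once. The rest of the proofs of Proposition~\ref{tree} and Lemma~\ref{ulln} is unchanged.

\emph{The estimates at a fixed point.} The norm of $F$ is typically at most $m^N$, and $\Pa(|F(z)|\le\epsilon)\le\epsilon^{2m+2}$. The squared least singular value of $(a,G)$ is exponential with mean $1/(m+1)$ by Edelman~\cite{E}, so $\E\|H(z)^{-1}\|\le C\sqrt m$.

These are all the inputs used in Section 5, and Theorem~\ref{endo} follows.\qed

\end{document}
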